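# A Direct Proof of Boundedness in Heterogeneous Distributed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peterson, Yucelen, Chowdhary, and Kannan showed that their weighted active-passive sensing algorithm has bounded error dynamics. They assume a connected undirected graph, positive gains, bounded perturbation terms, and one fixed agent whose weight stays away from zero. We prove this theorem with no eigenvalue estimate, no splitting of the weight matrix, and no Lyapunov analysis of the perturbed system. The main step compares every agent with the one whose error is currently smallest. The proof gives explicit constants and needs only the *total* weight to stay away from zero. We also show that the ultimate bound stated with the original theorem fails for some gains, and we give one that holds for all positive gains.

## I. Introduction

Dynamic consensus algorithms allow a network to track an average of time-varying signals through local communication [2], [3]. In the active-passive setting of [4], only some agents take measurements. Peterson, Yucelen, Chowdhary, and Kannan [1] gave each measurement a time-varying weight, and their main theorem states that the resulting error dynamics are bounded.

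The argument in [1] selects an agent that is always active and splits the weight matrix into a constant part at that agent and a remainder. A lemma, proved with the Rayleigh quotient and an eigenvalue inequality for matrix sums, shows that the Laplacian plus the constant part is positive definite. A Lyapunov function is then given, and its analysis along the perturbed dynamics is left to the reader.

Later work treats related algorithms in which the active agents change. The analysis of [5], as summarized in [6], adds fixed self-feedback and uses the same lemma. Chung and Kia [7] study an algorithm without leakage. They prove exponential stability using LaSalle's principle and a theorem on switched systems with average dwell time, and then apply variation of constants.

In this paper, we prove the theorem of [1] without selecting a sensing agent. A weighted sum of squared errors is at least the total weight times the smallest squared error, wherever the weight is placed. Every other error is reached from the smallest one along a path. A single Cauchy–Schwarz inequality therefore replaces both the matrix splitting and the positive-definiteness lemma. Since the system is linear, the perturbations can also be left out of the stability computation.

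The tools are classical, and the contribution is the shorter route through them. Our squared norm is a multiple of the Lyapunov function of [1], and the cancellation of its cross terms is familiar from primal-dual dynamics [8, Sec. II]. The use of Cauchy–Schwarz along a path is standard [9, Lemma 1.9], [10, Prop. 3.1]. Passing from unforced decay to a forced bound is the usual practice in linear systems and contraction analysis [7], [8], [11]. No result of these papers is assumed below.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Throughout, $\mathcal G$ is a connected undirected graph on $\{1,\dots,n\}$ with edge set $\mathcal E$ and diameter $d$. Its Laplacian $L$ is symmetric and satisfies

$$
L\mathbf 1=0,\qquad u^{\mathrm T}Lu=\sum_{\{i,j\}\in\mathcal E}(u_i-u_j)^2. \tag{1}
$$

By (1) and connectivity, the kernel of $L$ consists of the constant vectors, so its range consists of the vectors with zero sum. For such a vector $b$, the zero-sum solution of $Lp=b$ is denoted by $L^\dagger b$. This notation is needed only to set up the error variables of [1].

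For $\gamma>0$ and $u,v\in\mathbb R^n$, we use the norm given by

$$
\|(u,v)\|_\gamma^2\triangleq\|u\|^2+\gamma^{-1}\|v\|^2 .
$$

## III. Overview of the Weighted Active-Passive Algorithm

Agent $i$ has a state $x_i$ and an integral action $\xi_i$. It assigns a weight $w_{ih}(t)\ge0$ to the input $c_h(t)$, $h=1,\dots,m$, with weight zero for inputs that it does not sense. For gains $\alpha,\gamma,\sigma>0$, the algorithm of [1] is

$$
\begin{aligned}
\dot x_i&=-\alpha\sum_{j\sim i}(x_i-x_j)+\sum_{j\sim i}(\xi_i-\xi_j)-\alpha\sum_h w_{ih}(x_i-c_h),\\
\dot\xi_i&=-\gamma\sum_{j\sim i}(x_i-x_j)-\gamma\sigma\xi_i .
\end{aligned}
$$

Put $k_i\triangleq\sum_h w_{ih}$, $K_1\triangleq\operatorname{diag}(k_1,\dots,k_n)$, and $K_2\triangleq[w_{ih}]$. The algorithm becomes

$$
\begin{bmatrix}\dot x\\ \dot\xi\end{bmatrix}
=A(t)\begin{bmatrix}x\\ \xi\end{bmatrix}+\begin{bmatrix}\alpha K_2c\\0\end{bmatrix},
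\qquad
A(t)\triangleq\begin{bmatrix}-\alpha\bigl(L+K_1(t)\bigr)&L\\-\gamma L&-\gamma\sigma I\end{bmatrix}. \tag{2}
$$

Unless stated otherwise, weights and inputs are locally absolutely continuous. Differential equations are understood almost everywhere.

## IV. Boundedness of the Error Dynamics

### A. Problem Setup

We assume that, for some constant $\phi>0$,

$$
\sum_{i=1}^n k_i(t)\ge\phi,\qquad t\ge0. \tag{3}
$$

The assumption behind [1, (25)] is that one fixed agent has $k_i(t)\ge\phi$ for all $t$, which implies (3).

The signal to be tracked is the weighted average $\epsilon\triangleq\mathbf 1^{\mathrm T}K_2c\big/\sum_i k_i$. By this definition, $\epsilon K_1\mathbf 1-K_2c$ has zero sum. The errors of [1] are

$$
\delta\triangleq x-\epsilon\mathbf 1,\qquad e\triangleq\xi-\alpha p,
\qquad\text{where } p\triangleq L^\dagger(\epsilon K_1\mathbf 1-K_2c).
$$

At the point $(\epsilon\mathbf 1,\alpha p)$, the right side of (2) equals $(0,-\alpha\gamma\sigma p)$. Hence $z\triangleq(\delta,e)$ satisfies

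$$
\dot z=A(t)z+s(t),\qquad
s=(s_1,s_2)\triangleq\bigl(-\dot\epsilon\,\mathbf 1,\ -\alpha\gamma\sigma p-\alpha\dot p\bigr). \tag{4}
$$

These are the closed-loop error dynamics [1, (31)–(34)], where $p$ is written $\mathcal L^\dagger K_cc$.

### B. Stability and Performance Guarantees

The following result contains [1, Theorem 1].

**Theorem 1.** Let $\mathcal G$ be connected and undirected, let $\alpha,\gamma,\sigma>0$, and let (3) hold. Suppose, as in [1], that $\|s_1(t)\|\le s_1^*$ and $\|s_2(t)\|\le s_2^*$. Then every solution of (4) is bounded. More precisely,

$$
\|z(t)\|_\gamma\le \mathrm e^{-\mu t}\|z(0)\|_\gamma+\frac1\mu\sqrt{s_1^{*2}+\gamma^{-1}s_2^{*2}}, \tag{5}
$$

where $\mu\triangleq\min\{\alpha\lambda,\gamma\sigma\}$ and $\lambda\triangleq 1/\bigl(n(d+\phi^{-1})\bigr)$.

*Proof.* Given $u\in\mathbb R^n$, let $u_r$ be an entry of smallest absolute value, so that $\phi u_r^2\le\sum_i k_iu_i^2$ by (3). Any entry $u_l$ equals $u_r$ plus the differences of $u$ along at most $d$ distinct edges. By Cauchy–Schwarz and (1),

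$$
u_l^2\le(\phi^{-1}+d)\Bigl(\phi u_r^2+\sum_{\{i,j\}\in\mathcal E}(u_i-u_j)^2\Bigr)
\le(\phi^{-1}+d)\,u^{\mathrm T}(L+K_1)u .
$$

Summing over $l$ gives

$$
u^{\mathrm T}\bigl(L+K_1(t)\bigr)u\ge\lambda\|u\|^2. \tag{6}
$$

Now let $y=(u,v)$ solve the unforced equation $\dot y=A(t)y$. The cross terms $u^{\mathrm T}Lv$ and $-v^{\mathrm T}Lu$ cancel, leaving

$$
\frac12\frac{\mathrm d}{\mathrm dt}\|y\|_\gamma^2
=-\alpha u^{\mathrm T}(L+K_1)u-\sigma\|v\|^2
\le-\mu\|y\|_\gamma^2. \tag{7}
$$

The transition matrix of $A$ thus satisfies $\|\Phi(t,\tau)\|_\gamma\le\mathrm e^{-\mu(t-\tau)}$ for $t\ge\tau$. Taking norms in $z(t)=\Phi(t,0)z(0)+\int_0^t\Phi(t,\tau)s(\tau)\,\mathrm d\tau$ gives (5). $\square$

**Remark 1.** The limiting neighborhood is adjustable under the same hypotheses. Since $\dot p=-\gamma\sigma p-s_2/\alpha$, boundedness of $s$ gives bounds $|\dot\epsilon|\le\dot\epsilon^*$, $\|p\|\le p_1^*$, and $\|\dot p\|\le p_2^*$. The signals $\epsilon$ and $p$ do not depend on the gains. Hence, for all positive gains, (5) yields

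$$
\limsup_{t\to\infty}\|\delta(t)\|^2\le
\frac1{\mu^2}\Bigl[n\dot\epsilon^{*2}+\frac{\alpha^2}{\gamma}\bigl(\gamma\sigma p_1^*+p_2^*\bigr)^2\Bigr]. \tag{8}
$$

If the leakage is chosen as $\sigma=\alpha\lambda/\gamma$, this reads

$$
\limsup_{t\to\infty}\|\delta(t)\|^2\le
\frac{n\dot\epsilon^{*2}}{\alpha^2\lambda^2}+\frac{\alpha^2}{\gamma}\Bigl(p_1^*+\frac{p_2^*}{\gamma\sigma}\Bigr)^2. \tag{9}
$$

With this choice, the bound tends to zero as $\alpha\to\infty$ and $\alpha^2/\gamma\to0$.

**Remark 2.** Any $\lambda>0$ satisfying (6) may be used in (5), (8), and (9). Under the assumption of [1], this includes the constant $\lambda_{\min}(\mathcal F(\mathcal G))$ used there. Then (9) is the estimate [1, (36)] with $n^2$ improved to $n$. That estimate is stated in [1] with no condition linking $\sigma$ to the other gains, and Section V shows that it is false in that generality.

### C. Special Case Corollaries

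When the inputs are bounded, boundedness needs neither the error dynamics nor any derivative of the data.

**Corollary 1.** Let $\mathcal G$ be connected and undirected, and let $\alpha,\gamma,\sigma>0$. Suppose only that the weights and inputs are measurable and bounded and that (3) holds. Then $x$, $\xi$, $\delta$, and $e$ are bounded.

*Proof.* The proof of Theorem 1 works for any bounded measurable forcing, so it applies directly to (2) and bounds $x$ and $\xi$. Since $\epsilon$ is a convex combination of the inputs, $\epsilon$ and $p$ are bounded as well. $\square$

The same computation recovers the leak-free result [1, Corollary 3].

**Corollary 2.** Let $\mathcal G$ be connected and undirected, let $\alpha,\gamma>0$ and $\sigma=0$, and let the weights and inputs be constant, with (3) satisfied. Then (4) is Lyapunov stable and $\delta(t)\to0$.

*Proof.* Here $s=0$, so (6) and the equality in (7) give $\frac{\mathrm d}{\mathrm dt}\|z\|_\gamma^2\le-2\alpha\lambda\|\delta\|^2$. This proves stability and shows that $\|\delta\|^2$ is integrable on $[0,\infty)$. Both $z$ and $\dot z=Az$ are bounded, so $\|\delta\|^2$ is also Lipschitz and therefore tends to zero. $\square$

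## V. Illustrative Examples

Both examples have two agents joined by an edge, constant inputs $c=(1,-1)^{\mathrm T}$, and $w_{12}=w_{21}=0$. Note that $Lc=2c$.

The first example shows that (9) needs a condition on $\sigma$. Take $w_{11}=w_{22}=1$. Then $\epsilon=0$ and $p=-c/2$, so we may take $\dot\epsilon^*=p_2^*=0$ and $p_1^{*2}=1/2$. Substitution shows that (2) has the equilibrium

$$
x=\theta c,\qquad \xi=-\frac{2\theta}{\sigma}\,c,\qquad \theta=\frac{\alpha\sigma}{3\alpha\sigma+4},
$$

and every solution converges to it by (7). Thus $\|\delta(t)\|^2\to2\theta^2$ for every $\gamma$, whereas [1, (36)] asserts the ultimate bound $\alpha^2/(2\gamma)$. For $\alpha=\sigma=1$ and $\gamma=100$, the limit is $2/49$ and the asserted bound is $1/200$.

Making $1/\alpha^2$ and $\alpha^2/\gamma$ small is also insufficient when $\sigma$ is fixed. For $\sigma=1$ and $\gamma=\alpha^3$, the limit $2\theta^2$ approaches $2/9$ as $\alpha\to\infty$. Neither observation affects the boundedness theorem of [1].

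In the second example, the agents take turns sensing, with $w_{11}=\cos^2t$ and $w_{22}=\sin^2t$. Neither weight has a positive lower bound, so the splitting used in [1] is unavailable. However, (3) holds with $\phi=1$, and both $\epsilon=\cos2t$ and $p=-\tfrac14\sin^2(2t)\,c$ are bounded with bounded derivatives. Theorem 1 and Remark 1 therefore apply with $\lambda=1/4$.

## VI. Conclusion

We proved the boundedness theorem of [1] from one path estimate and the decay of the unforced system. Starting the path at the smallest error removes the matrix splitting and the eigenvalue arguments, and it weakens the sensing assumption to a lower bound on the total weight. Under the hypotheses of the theorem, the ultimate tracking error can be made arbitrarily small, provided that the leakage is tuned together with the other two gains.

## References

[1] J. D. Peterson, T. Yucelen, G. Chowdhary, and S. Kannan, "Exploitation of heterogeneity in distributed sensing," arXiv:1502.05298, 2015.

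[2] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," *IEEE Conference on Decision and Control*, 2006.

[3] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, 2019; arXiv:1803.04628.

[4] T. Yucelen and J. D. Peterson, "Active-passive networked multiagent systems," *IEEE Conference on Decision and Control*, 2014.

[5] J. D. Peterson, T. Yucelen, J. Sarangapani, and E. Pasiliao, "Active-passive dynamic consensus filters with reduced information exchange and time-varying agent roles," *IEEE Transactions on Control Systems Technology*, 2020.

[6] E. Arabi, D. Panagou, and T. Yucelen, "Adaptive active-passive networked multiagent systems," arXiv:2010.02412, 2020.

[7] Y.-F. Chung and S. S. Kia, "Dynamic active average consensus and its application in containment control," arXiv:2008.05722, 2020.

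[8] H. D. Nguyen, T. L. Vu, K. Turitsyn, and J.-J. Slotine, "Contraction and robustness of continuous time primal-dual dynamics," arXiv:1803.05975, 2018.

[9] F. R. K. Chung, *Spectral Graph Theory*. American Mathematical Society, 1997.

[10] D. Lenz and P. Stollmann, "Universal lower bounds for Laplacians on weighted graphs," arXiv:1903.02382, 2019.

[11] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, pp. 683–696, 1998.
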